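# A short proof of the refinement bound for weak to strong generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Somerstep et al. (2025a) bounds the risk of least squares on labels that a strong model has redrawn after reading weakly labeled examples. We give a short, self-contained proof. One pointwise inequality on the posterior replaces the concentration arguments, and a volume estimate replaces a cited random matrix theorem. The published exponents turn out to be false for some parameters, including small noise levels. Our proof gives the optimal exponent for every model, and so recovers the published bound in every case in which that bound is true.

## 1 Introduction

A weak teacher may be able to indicate a task that it cannot perform well. Somerstep et al. (2025a) turn this observation into a procedure. The learner shows $m=n_{\rm ICL}$ weakly labeled examples to a strong model, lets it label $n=n_{\rm re}$ further queries, and fits an estimator $\hat\beta$ to the new labels. For a mixture of linear regressions, their main theorem (Section 4.1.1 of that paper) asserts

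$$
\mathbb E\,\mathcal R(\hat\beta)\;\lesssim\;\frac{d\sigma^2}{n}+\sum_{k\ne *}\frac{\alpha_k}{\alpha_*}\,e^{-m\rho},\tag{1}
$$

with $\rho$ equal to

$$
\rho_{\rm pub}=\begin{cases}(\beta_*^\top\beta_*^w)^2/(36\sigma^2)&\text{for a biased teacher,}\\ 1/\big(16(\sigma^2+\sigma'^2)\big)&\text{for a noisy teacher.}\end{cases}
$$

Section 2 recalls the notation. This paper makes three contributions.

1. We prove (1) for both teachers at once, with an exponent $\rho_{\rm opt}$ determined by the law of a single example. The proof splits into no good and bad events and cites no concentration or random matrix theorem.
2. We bound $\rho_{\rm opt}$ from below at every noise level. This gives the published constants 36 and 16 under explicit conditions.
3. We show that no exponent above $\rho_{\rm opt}$ is possible, and we give models with $\rho_{\rm pub}>\rho_{\rm opt}$. The published statement therefore needs a correction, and ours retains all of its true cases.

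The complete proof of the first two items is Appendix A.2.

### 1.1 Closely related work

We compare with the nearest arguments here and give further credits in Appendix B.

The only earlier proof of (1) that we know is the original. It treats the two teachers separately. For each, it splits on an event for the label noise, applies a Gaussian tail bound, splits on a second event for the covariates, and applies Hoeffding's inequality. For the term $d\sigma^2/n$ it cites Theorem 3 of Mourtada (2022), which rests on a PAC-Bayesian analysis of the smallest eigenvalue of a sample covariance matrix.

Our main device, a fractional power of a likelihood ratio, is due to Chernoff (1952). Kleijn and van der Vaart (2006) use it for misspecified posteriors. The closest form is Lemma 1 of Ramamoorthi, Sriram and Martin (2015), which also avoids tests. We apply this device to refinement and determine the exponent it yields.

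## 2 The transfer learning model

### 2.1 Set up

We use the model of Somerstep et al. (2025a) and write $*$ for the target concept $k^*$. All covariates are independent and uniform on $[-1,1]^d$, so $\mathbb E\,xx^\top=I/3$.

**Source distribution:** The strong model answers $x$ according to $\sum_{k=1}^K\alpha_k\,\mathcal N(\beta_k^\top x,\sigma^2)$, where $\sigma>0$. Discarding trivial cases and concepts of zero weight, we take $K\ge2$ and all $\alpha_k>0$.

**Target distribution:** The target regression function is $\beta_*^\top x$, and the excess risk is $\mathcal R(\beta)=\|\beta-\beta_*\|^2/3$. A weak label has the form

$$
y'=w^\top x+\tau\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x.
$$

The biased teacher has $(w,\tau^2)=(\beta^w_*,\sigma^2)$. The noisy teacher has $(w,\tau^2)=(\beta_*,\sigma^2+\sigma'^2)$.

**Assumption 2.1.** The vectors $\beta_k$ are orthonormal, $c:=w^\top\beta_*\in[0,1]$, and $w^\top\beta_k=0$ for $k\neq *$.

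**Assumption 2.2.** Given a prompt $S$ of $m$ independent weakly labeled examples, the labels of fresh queries $x_1,\dots,x_n$ are drawn independently as $\hat y_i\sim\sum_k\hat\alpha_k\,\mathcal N(\beta_k^\top x_i,\sigma^2)$. The weights are the posterior probabilities

$$
\hat\alpha_k\;\propto\;\alpha_k\exp\Big(-\lambda\sum_{(x,y')\in S}(y'-\beta_k^\top x)^2\Big),\qquad\lambda=\frac1{2\sigma^2}.
$$

Both assumptions are in force throughout. Let $X$ have rows $x_i^\top$, and put $G=(X^\top X)^{-1}$, which exists almost surely when $n\ge d$. The least squares estimator is $\hat\beta=\sum_iGx_i\hat y_i$.

### 2.2 The evidence in one example

For $k\ne *$, put $\delta_k=\beta_*-\beta_k$ and $g_k=2w-\beta_*-\beta_k$. One example favors the target over concept $k$ by the amount

$$
D_k=(y'-\beta_k^\top x)^2-(y'-\beta_*^\top x)^2=(\delta_k^\top x)(g_k^\top x+2\tau\xi).
$$

If $W_k$ is the sum of $D_k$ over the prompt, then

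$$
\hat\alpha_k/\hat\alpha_*=(\alpha_k/\alpha_*)\,e^{-\lambda W_k}.\tag{2}
$$

Integrating out $\xi$ gives

$$
M_k(t):=\mathbb E\,e^{-tD_k}=\mathbb E\exp\Big(-t\,(\delta_k^\top x)\,\big((g_k-2t\tau^2\delta_k)^\top x\big)\Big).\tag{3}
$$

We define $\rho_{\rm opt}\geq0$ by

$$
e^{-\rho_{\rm opt}}=\max_{k\ne *}\ \min_{0\le t\le\lambda}M_k(t).
$$

## 3 Difficulty and feasibility of an exponential risk bound

We first identify what a correct version of (1) can say. We then reduce the problem to the posterior mass of the wrong concepts.

### 3.1 Limitations of the published statement

The original theorem does not specify the dependence of its implicit constant, so we allow the most generous reading. Call $\rho$ *valid* for a model if (1) holds for all $m$ and all sufficiently large $n$, with a constant that may depend on everything except $m$ and $n$.

**Proposition 3.1.**

(a) Every valid exponent satisfies $\rho\le\rho_{\rm opt}$.

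(b) Let $K=2$, $\beta_*=e_1$ and $\beta_2=e_2$. Then $\rho_{\rm pub}$ is invalid for either teacher when $w=e_1$ and $\tau=1/20$. For every $\sigma$, it is also invalid for the biased teacher with $w=e_1+Le_3$ and $L$ large enough.

(c) Let $K=2$, $w=\beta_*$ and $\tau=\sigma$. No $\rho>0$ is valid with a constant independent of the prior $\alpha$.

(d) If $n\in\{d,d+1\}$, then $\mathbb E\,\mathcal R(\hat\beta)=\infty$.

Part (b) can be traced to the last step of the original proof. Hoeffding's inequality for the covariates gives a rate that does not involve $\sigma$, and this rate is absorbed into one proportional to $1/\sigma^2$. The range used in that inequality also omits the dependence on $\|w\|$.

### 3.2 Reduction to the posterior mass of the wrong concepts

Put

$$
p=\sum_{k\ne *}\hat\alpha_k,\qquad T=\mathbb E\operatorname{tr}G,\qquad C=9^{\,n/(n-d+1)}.
$$

We have $C\le81$ when $n\ge2d$. For all $n\ge d+2$, the constant $C$ is bounded in terms of $d$ alone.

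**Proposition 3.2.** For $n\ge d$,

$$
\sigma^2T+\mathbb E\,p^2\;\le\;3\,\mathbb E\,\mathcal R(\hat\beta)\;\le\;\sigma^2T+2(1+T)\,\mathbb E\,p.\tag{4}
$$

If $n\ge d+2$, then $T\le3Cd/n$.

Thus the upper bound depends on the teacher only through $\mathbb E\,p$.

## 4 Output refinement with the optimal exponent

**Theorem 4.1.** Let $n\ge d+2$ and $A=\alpha_*/\min_k\alpha_k$. For both teachers and every $m$,

$$
\mathbb E\,\mathcal R(\hat\beta)\;\le\;C\Big(\frac{d\sigma^2}{n}+3A\sum_{k\ne *}\frac{\alpha_k}{\alpha_*}\,e^{-m\rho_{\rm opt}}\Big).\tag{5}
$$

Moreover,

$$
\rho_{\rm opt}\;\ge\;\begin{cases}\dfrac{c^2}{12\tau^2+4+8\|w\|^2}&\text{for either teacher,}\\[3mm] \dfrac1{16\max(\tau^2,1/2)}&\text{for the noisy teacher.}\end{cases}\tag{6}
$$

Proposition 3.1 shows that the exponent in (5) is best possible. It also shows that the condition $n\ge d+2$ and some dependence of the constant on the prior are necessary. For a uniform prior, $A=1$.

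**Corollary 4.2 (the published bound).**

(a) Bound (1) holds with $\rho=\rho_{\rm pub}$ for the biased teacher if $\sigma^2\ge(1+2\|\beta_*^w\|^2)/6$, and for the noisy teacher if $\sigma^2+\sigma'^2\ge1/2$.

(b) In every other model for which $\rho_{\rm pub}$ is valid, the published bound also follows from (5).

Indeed, $\rho_{\rm pub}\le\rho_{\rm opt}$ in both cases, by (6) and Proposition 3.1(a) respectively.

**Remark 4.3 (conventions).** The original paper admits two readings in two places.

- Its assumption displays the Bayesian weights and equates them with the same expression for $\lambda=1$. We follow its proof in taking $\lambda=1/(2\sigma^2)$. The proofs of Theorem 4.1, Corollary 4.2(a) and Proposition 3.1(b) also apply with $\lambda=1$, while optimality is claimed for the Bayesian weights. The two displays agree when $\sigma^2=1/2$. Corollary 4.2(a) covers that value for every noisy teacher, and for every biased teacher with $\|\beta_*^w\|\le1$.
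- Its algorithm draws each refined label separately, whereas its proof draws one concept for all $n$ labels. We prove (4), and hence all our results, under both conventions.

## 5 Summary and discussion

The refinement bound follows from two facts. Least squares pays a constant times the posterior mass of the wrong concepts, in addition to its usual variance. Each wrong weight is at most a fractional power of its posterior odds, and the expectation of that power factors over the prompt.

Averaging over covariates and label noise together shortens the argument and gives the right exponent. When the noise is small, errors can still come from covariates on which two concepts nearly agree. This is why a rate proportional to $1/\sigma^2$ cannot persist as $\sigma\to0$.

## A Proofs

### A.1 Lower bounds

The proof of Theorem 4.1 does not use this subsection. Here we need the Cramér–Chernoff theorem (Chernoff, 1952): if $Z_1,Z_2,\dots$ are i.i.d. with an everywhere finite moment generating function, then

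$$
\lim_{m\to\infty}\mathbb P(Z_1+\dots+Z_m\le0)^{1/m}=\inf_{t\ge0}\mathbb E\,e^{-tZ_1}.
$$

*Proof of Proposition 3.1.* (a) If $W_k\le0$, then (2) gives $p\ge\alpha_k/(\alpha_k+\alpha_*)\ge\alpha_k$. By (4),

$$
3\,\mathbb E\,\mathcal R(\hat\beta)\ge\alpha_k^2\,\mathbb P(W_k\le0).
$$

Let $n\to\infty$ in (1), take $m$-th roots, and let $m\to\infty$. A valid $\rho$ must then satisfy

$$
\inf_{t\ge0}M_k(t)\le e^{-\rho}\quad\text{for all }k\ne *.\tag{7}
$$

Since $\delta_k^\top g_k=2c$ and $\|\delta_k\|^2=2$, Jensen's inequality in (3) gives $M_k(t)\ge\exp(-\tfrac23t(c-2t\tau^2))$. This is at least $1=M_k(0)$ for $t\ge\lambda$, because $\lambda\ge c/(2\tau^2)$. So the infimum in (7) is attained in $[0,\lambda]$, and $\rho\le\rho_{\rm opt}$.

(b) Let $Z=(e_1-e_2)^\top x$, which has density $(2-|z|)/4$ on $[-2,2]$. In the first example, for every $t\geq0$,

$$
M_2(t)=\mathbb E\,e^{-(t-2t^2\tau^2)Z^2}\ge\mathbb E\,e^{-Z^2/(8\tau^2)}\ge e^{-1/8}\,\mathbb P(|Z|\le\tau)\ge\tau/2.
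$$

By (7), a valid exponent is at most $\log40<4$. The published exponents are $100/9$ and $25$.

In the second example, let $Z'=Z\,e_3^\top x$. This variable is symmetric and $\mathbb E|Z'|=1/3$. With $s=2tL/3$, Jensen's inequality gives

$$
M_2(t)\ge e^{-4t}\,\mathbb E\cosh(2tLZ')\ge e^{-6s/L}\cosh s.
$$

For $L\ge12$, the right side is at least $1$ when $s\ge2$, and at least $e^{-12/L}$ when $s\le2$. A valid exponent is therefore at most $12/L$, whereas $\rho_{\rm pub}=1/(36\sigma^2)$.

(c) Let $\Lambda=e^{-\lambda W_2}$, whose law does not depend on the prior. By (3), $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=B^m$, where $1\le B=M_2(2\lambda)<\infty$. For the prior with $\alpha_*/\alpha_2=\ell$, we have $p=\Lambda/(\ell+\Lambda)$.

Suppose (1) holds with one constant $C'$ for all priors. Letting $n\to\infty$ and using (4) gives

$$
\mathbb P(\Lambda\ge\ell)\le4\,\mathbb E\,p^2\le12C'e^{-m\rho}/\ell\qquad\text{for all }\ell>0.
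$$

Use this bound on $[1/4,4B^m]$, the bound $1$ below that interval, and Markov's bound $B^m/\ell^2$ above it. Then

$$
1=\int_0^\infty\mathbb P(\Lambda\ge\ell)\,d\ell\le\tfrac12+12C'e^{-m\rho}\log(16B^m),
$$

which fails for large $m$.

(d) The proof of Proposition 3.2 below writes $G_{11}=\|\Pi z\|^{-2}$. Here $z$ is uniform on $[-1,1]^n$, and $\Pi$ is an independent projection of rank $n-d+1\le2$. Given $\Pi$, the density of $\Pi z$ on the range of $\Pi$ is bounded below near the origin. The inverse squared norm is not integrable near the origin in dimension one or two. Hence $T=\infty$, and (4) applies. ∎

### A.2 Refinement proofs

*Proof of Proposition 3.2.*

**Bias and variance.** Condition on $S$, which is independent of $X$. Given $X$, the labels are independent with means $\bar\beta^\top x_i$, where $\bar\beta=\sum_k\hat\alpha_k\beta_k$. Hence

$$
\mathbb E\|\hat\beta-\beta_*\|^2=\|\bar\beta-\beta_*\|^2+\sum_i\mathbb E\big[\|Gx_i\|^2\operatorname{Var}(\hat y_i\mid X)\big].
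$$

By orthonormality, the first term is $p^2+\sum_{k\ne *}\hat\alpha_k^2$, which lies in $[p^2,2p]$. In the second term,

$$
\sigma^2\le\operatorname{Var}(\hat y_i\mid X)\le\sigma^2+\sum_{k\ne *}\hat\alpha_k(\delta_k^\top x_i)^2.
$$

Changing the sign of a column of $X$ preserves both the law of $X$ and $\|Gx_i\|$. The cross terms of $(\delta_k^\top x_i)^2$ therefore cancel in expectation, and

$$
\mathbb E\big[\|Gx_i\|^2(\delta_k^\top x_i)^2\big]=\sum_{l=1}^d\delta_{kl}^2\,\mathbb E\big[\|Gx_i\|^2x_{il}^2\big]\le2\,\mathbb E\|Gx_i\|^2.
$$

Here we may assume $T<\infty$, since otherwise the upper bound is trivial. Summing with $\sum_i\|Gx_i\|^2=\operatorname{tr}G$ and averaging over $S$ proves (4). If all labels share one concept, conditioning on that concept gives $3\,\mathbb E\,\mathcal R(\hat\beta)=\sigma^2T+2\,\mathbb E\,p$, so (4) again holds.

**The trace.** Let $z$ be column $l$ of $X$, and let $\Pi$ project onto the orthogonal complement of the other columns. Then $\Pi$ is independent of $z$ and almost surely has rank $q=n-d+1$. The Schur complement formula gives $G_{ll}=\|\Pi z\|^{-2}$.

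Fix $\Pi$ and $h>0$. Since $\|z\|^2\le n$, the event $nG_{ll}\ge h$ places $z$ in the ellipsoid

$$
\|z-\Pi z\|^2+h\|\Pi z\|^2\le2n.
$$

A ball of radius $\sqrt{2n}$ in $\mathbb R^n$ has volume at most $(4\pi e)^{n/2}\le6^n$. So this ellipsoid has volume at most $6^nh^{-q/2}$. Dividing by the volume $2^n$ of the cube gives

$$
\mathbb P(nG_{ll}\ge h)\le3^nh^{-q/2}=(C/h)^{q/2}.
$$

For $q\ge3$ it follows that $n\,\mathbb E\,G_{ll}\le C+\int_C^\infty(C/h)^{3/2}dh=3C$. Sum over $l$. ∎

*Proof of Theorem 4.1, inequality (5).* Let $k\ne *$ and $0\le t\le\lambda$, and put $s=t/\lambda\in[0,1]$. Posterior weights are at most one, so (2) gives

$$
\hat\alpha_k\;\le\;\hat\alpha_k^{\,s}\;\le\;\Big(\frac{\hat\alpha_k}{\hat\alpha_*}\Big)^{s}=\Big(\frac{\alpha_k}{\alpha_*}\Big)^{s}e^{-tW_k}\;\le\;A\,\frac{\alpha_k}{\alpha_*}\,e^{-tW_k}.
$$

The last step uses $r^s\le\max(1,r)\le Ar$ for $r=\alpha_k/\alpha_*$. By independence, $\mathbb E\,e^{-tW_k}=M_k(t)^m$. Choose the best $t$ for each $k$ and sum:

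$$
\mathbb E\,p\le A\sum_{k\ne *}\frac{\alpha_k}{\alpha_*}\,e^{-m\rho_{\rm opt}}.
$$

Insert this in (4), using $T\le3Cd/n$ and $2(1+T)\le9C$. ∎

The explicit rates (6) come from a second-order expansion of (3).

**Lemma A.1.** For $a,b\in\mathbb R^d$, put $\mu=a^\top b/3$ and $\kappa=\|a\|\|b\|/3$. If $\mu\ge0$ and $\kappa\le2/5$, then

$$
\mathbb E\,e^{-(a^\top x)(b^\top x)}\le1-\mu+\kappa^2+\mu^2/2.
$$

*Proof.* A coordinate of $x$ has vanishing odd moments. Its moment of order $2j$ is $1/(2j+1)$, which is at most the corresponding moment $(2j-1)!!/3^j$ of $\mathcal N(0,1/3)$. Expanding powers, every linear form $Z$ in $x$ therefore satisfies $\mathbb EZ^{2j}\le(2j-1)!!\,(\mathbb EZ^2)^j$.

The lemma is trivial if $a$ or $b$ is zero. Otherwise, rescale them reciprocally so that $\|a\|=\|b\|$. Write $(a^\top x)(b^\top x)=U^2-V^2$, where $U=(a+b)^\top x/2$ and $V=(a-b)^\top x/2$. Their variances $u,v$ satisfy $u-v=\mu$ and $u+v=\kappa$, so $v\le\min(u,1/5)$. The moment bound gives

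$$
\mathbb E\,e^{-U^2}\le1-u+\tfrac32u^2,\qquad \mathbb E\,e^{V^2}\le\sum_{j\ge0}\frac{(2j-1)!!}{j!}v^j\le1+v+\frac{3v^2/2}{1-2v}\le1+v+\tfrac52v^2,
$$

because consecutive coefficients of the series have ratio at most 2. Finally, $(e^{V^2}-1)(1-e^{-U^2})\ge0$, so

$$
\mathbb E\,e^{V^2-U^2}\le\mathbb E\,e^{V^2}+\mathbb E\,e^{-U^2}-1\le1-\mu+\tfrac32u^2+uv+\tfrac32v^2=1-\mu+\kappa^2+\mu^2/2.\qquad∎
$$

*Proof of Theorem 4.1, inequality (6).* Fix $k\ne *$. Assumption 2.1 gives

$$
\|\delta_k\|^2=2,\qquad\delta_k^\top g_k=2c,\qquad\|g_k\|^2=4\|w\|^2-4c+2.
$$

Both values of $t$ chosen below are at most $\min(1,1/(4\tau^2))$, so they lie in $[0,\lambda]$.

**Either teacher.** Put $N=12\tau^2+4+8\|w\|^2$ and $t=3c/N$. In (3), take $a=t\delta_k$ and $b=g_k-2t\tau^2\delta_k$. Since $4t\tau^2\le c$,

$$
\mu=\tfrac23t(c-2t\tau^2)\in[0,\tfrac23ct],\qquad\|b\|^2=\|g_k\|^2-8t\tau^2(c-t\tau^2)\le\|g_k\|^2.
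$$

Using $c\le1$ and $c\le\|w\|$, we get

$$
\kappa^2+\frac{\mu^2}2\le\frac{t^2}9\big(2\|g_k\|^2+2c^2\big)\le\frac{t^2}9\big(4+8\|w\|^2\big)\le\frac{c^2}N\le\frac18.
$$

Thus Lemma A.1 applies, and

$$
M_k(t)\le1-\tfrac23ct+\tfrac43t^2\tau^2+\tfrac19t^2\big(4+8\|w\|^2\big)=1-\frac{c^2}N\le e^{-c^2/N}.
$$

**Noisy teacher.** Here $g_k=\delta_k$. Put $\nu=\max(\tau^2,1/2)$ and $t=1/(4\nu)$. By (3), $M_k(t)\le\mathbb E\,e^{-(\delta_k^\top x)^2/(8\nu)}$. Lemma A.1 with $\mu=\kappa=1/(12\nu)\le1/6$ gives

$$
M_k(t)\le1-\mu+\tfrac32\mu^2\le1-\tfrac34\mu\le e^{-1/(16\nu)}.\qquad∎
$$

## B Related work

**In-context learning and refinement:** The Bayesian account of in-context learning is due to Xie et al. (2021). Wies et al. (2023) and Wakayama and Suzuki (2025) study how quickly a prompt identifies a component of a task mixture. Somerstep et al. (2025b) study the irreducible error of refinement in a more general latent concept model.

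**Random design least squares:** The formula for $\operatorname{tr}G$ in terms of distances between a column and the span of the others is the negative second moment identity, as used by Tao and Vu (2010). Rudelson and Vershynin (2015) prove much stronger small ball estimates for projections than our volume bound. Mourtada (2022) obtains the sharp leading constant for the expected trace under general designs. Neither refinement is needed for (1). The comparison with Gaussian moments in Lemma A.1 is the classical argument for Khintchine's inequality.
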